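# THE LIMITS OF GAUSSIAN VARIANCE DESIGN IN COMPRESSIVE SENSING WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song, Mota, Deligiannis and Rodrigues use side information at the encoder by giving the entries of a Gaussian matrix two different variances, and they reconstruct by $\ell_1$-$\ell_1$ minimization. We ask what is gained by choosing all $mn$ variances freely. The signal has independent entries, with common statistics on the support of the side information and common statistics off it. Two tuned variances then need about $m^\star$ measurements, for an explicit $m^\star$. We prove that no fixed fraction of $m^\star$ can be saved if the matrix of variances has rank $o(m^\star/\ln^2 n)$, or if its entries are within a factor $o(m^\star/\ln^3 n)$ of each other. Under linear sparsity we obtain a similar conclusion for well-conditioned matrices with small variances. In particular, spatial coupling of a fixed number of Gaussian blocks cannot improve the Donoho–Tanner threshold. We also prove a weaker bound for every matrix with independent centered Gaussian columns. In the very sparse regime it matches the two leading terms in the cost of the components that the side information misses.

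***Index Terms*—** Compressive Sensing, side information, variance profile, spatial coupling, lower bounds

## 1. INTRODUCTION

A signal resembling the unknown one can reduce the number of measurements in Compressive Sensing (CS). The decoder can use such side information through $\ell_1$-$\ell_1$ minimization [2]. Song et al. [1] use it at the encoder as well: their Gaussian matrix has variance $1$ in the columns where the side information is nonzero and variance $\varepsilon$ elsewhere. An encoder that controls variances could do much more, since each measurement could emphasize different coordinates. Spatially coupled matrices are of this kind, and with Bayesian message passing they reach the information-theoretic limit [4, 5].

Whether this freedom helps a convex decoder is less well understood. Kudekar and Pfister [3] raised the question for Basis Pursuit (BP). A state evolution argument [5, Sec. 3] and simulations [3, 6] suggest that it does not, but we know of no proof. Results on optimal weights [7, 8] cover only rescaled columns. The lower bounds for arbitrary matrices in [9, 10] lose constant factors and require uniform or stable recovery.

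We prove that, for wide classes of variance patterns, the tuned design of [1] is optimal, including the constant. The main step applies Gordon's inequality [11] after each coordinate of a dual certificate has been divided by its own standard deviation. The closest earlier tool is the min-max theorem of [12] for groups of Gaussian vectors that share a covariance. Our argument needs no such groups. A separate argument treats all matrices with independent centered Gaussian columns.

**Problem statement.** Fix the side information $\mathbf w\in\mathbb R^n$, $n\ge2$, with support $T$ of size $s_w$. The decoder receives $\mathbf y=\mathbf A\mathbf x^\star$, with $\mathbf A\in\mathbb R^{m\times n}$, and solves
$$\underset{\mathbf x}{\text{minimize}}\ \ f(\mathbf x):=\tfrac12\big(\|\mathbf x\|_1+\|\mathbf x-\mathbf w\|_1\big)\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf y. \tag{1}$$
*Recovery* means that $\mathbf x^\star$ is the unique solution. The matrix is independent of $\mathbf x^\star$, but its law may depend on $\mathbf w$ and on the law of $\mathbf x^\star$. We seek the least $m$ that permits recovery.

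## 2. BACKGROUND

Throughout, $C$ denotes universal constants, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the entrywise product. Inequalities between vectors or matrices are entrywise. Let $g\sim\mathcal N(0,1)$ and $Q(t)=\mathbb P(g>t)$. For $t\ge0$ let $\alpha(t)=\mathbb E(g-t)_+^2\le\frac12e^{-t^2/2}$. For an interval $J$, put $\Delta(J)=\mathbb E\,\mathrm{dist}(g,J)^2$.

The subdifferential $\partial f(\mathbf x^\star)$ is a product of intervals $I_i$ of four types.

| Type | Condition | $I_i$ | $\Delta(tI_i)$ | Count |
|---|---|---|---|---|
| bad | $x_i^\star$ outside the segment from $0$ to $w_i$ | $\{1\}$ or $\{-1\}$ | $1+t^2$ | $\overline h$ |
| good | $x_i^\star$ strictly between $0$ and $w_i$ | $\{0\}$ | $1$ | $h$ |
| kink | $w_i\ne0$, $x_i^\star\in\{0,w_i\}$ | $\pm[0,1]$ | $\frac12+\alpha(t)$ | $v$ |
| null | $x_i^\star=w_i=0$ | $[-1,1]$ | $2\alpha(t)$ | the rest |

Let $r$ count the bad components outside $T$, and put $b=h+\overline h+v/2$, which is $s+\xi/2$ in the notation of [1]. Proposition 1 of [1] states that the two-variance design succeeds with positive probability when
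$$m\ge2\big(\varepsilon\overline h+(1-\varepsilon)r\big)\ln\frac nb+\frac7{10}\,b+\frac{1-\sqrt\varepsilon}2\,v+1 .$$
The constant $7/10$, which is $7/5$ in [2], cannot be right. For $\overline h=r=v=1$ and $h=n/2$ the bound is $0.35n+O(1)$, whereas (F3) below forces $m\ge n/2$. We therefore use the following benchmark.

**Signal model.** The entries of $\mathbf x^\star$ are independent. All $i\in T$ have the same type probabilities, and so do all $i\notin T$. From now on $\overline h,h,v,r$ denote expected counts. With $N=n-s_w$, define
$$\begin{aligned}F_1(t)&=(\overline h-r)(1+t^2)+h+v\big(\tfrac12+\alpha(t)\big),\\ F_0(t)&=r(1+t^2)+2(N-r)\alpha(t),\end{aligned}$$
$$m_c=\inf_{t>0}F_c(t),\qquad m^\star=m_0+m_1\le n. \tag{2}$$
For $\mathbf w=\mathbf 0$, program (1) is BP and $m^\star$ is the Donoho–Tanner threshold [14].

**Theorem 1** (Gordon [11]). *Let $X_{zd}$ and $Y_{zd}$ be finite centered Gaussian arrays with $\mathbb EX_{zd}X_{z'd'}\ge\mathbb EY_{zd}Y_{z'd'}$, and with equality whenever $z=z'$. For any constants $c_{zd}$, the variable $\min_z\max_d(X_{zd}-c_{zd})$ stochastically dominates $\min_z\max_d(Y_{zd}-c_{zd})$.*

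By approximation, this extends to continuous processes and shifts on compact sets.

**Theorem 2** ([13, Cor. 3.3 and Prop. 3.6]). *Let $\mathbf A$ have i.i.d. centered Gaussian entries, let $f$ be convex, and let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$. If $\omega^2=\mathbb E\,\mathrm{dist}(\mathbf g,t\,\partial f(\mathbf x))^2\le m-1$ for some $t>0$, then $\mathbf x$ is the unique minimizer of $f$ on $\mathbf x+\ker\mathbf A$ with probability at least $1-\exp(-\frac12(\sqrt{m-1}-\omega)^2)$.*

We also use three standard facts.

**(F1)** A 1-Lipschitz function of a standard Gaussian vector is subgaussian about its mean with variance proxy $1$. In particular, the expected maximum of $M$ such functions exceeds their largest mean by at most $\sqrt{2\ln M}$.

**(F2)** If $Y$ is a sum of independent variables in $[0,H]$, then Bernstein's inequality gives $|\sqrt Y-\sqrt{\mathbb EY}|\le C\sqrt{Hx}$ with probability at least $1-2e^{-x}$.

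**(F3)** Recovery implies that the good columns of $\mathbf A$ are linearly independent, and that some *certificate* $\mathbf u$ has $(\mathbf A^\top\mathbf u)_i\in\operatorname{relint}I_i$ for all $i$.

The first part of (F3) holds because $f$ is locally constant in the good coordinates. For the second, $f$ is polyhedral, so its directional derivative at $\mathbf x^\star$ is positive on $\ker\mathbf A\setminus\{\mathbf 0\}$. Hence $\mathbf 0$ is interior to the projection of $\prod_iI_i$ onto $\ker\mathbf A$, and is therefore the image of a relative interior point.

## 3. LIMITS OF VARIANCE DESIGN

We describe the designs in subsection 3.1, state the bounds in subsection 3.2, and prove them in subsections 3.3–3.5.

### 3.1. Measurement Designs

A matrix has *variance profile* $\mathbf S\ge0$ if $A_{ji}=\sqrt{S_{ji}}\,G_{ji}$ with i.i.d. standard Gaussian $G_{ji}$. The design of [1] has a profile of rank one. A design with $R$ distinct row patterns, or $R$ distinct column patterns, has a profile of rank at most $R$. Zero variances and arbitrarily large ratios between variances are allowed.

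We say that $\mathbf S$ has *effective rank at most $R$* if $0\le\mathbf S^0\le\mathbf S\le K\mathbf S^0$ for some $\mathbf S^0$ and $K\ge1$ with $K\operatorname{rank}\mathbf S^0\le R$. For example, positive variances within a factor $K$ of each other give effective rank at most $K$, however they are arranged. Both kinds of rank bound survive transposition, passage to submatrices, and positive scaling of rows and columns.

### 3.2. Theoretical Bounds

All statements use the signal model of Section 2. The first is the usual optimal-weights calculation [8], adapted to (1). The other three are our contribution.

**Proposition 1.** *For a suitable $\varepsilon>0$, the two-variance design achieves recovery with probability at least $1-2/n$ whenever $\sqrt m\ge\sqrt{m^\star}+C\ln n$.*

**Proposition 2.** *Let $\mathbf A$ have variance profile $\mathbf S$, and let $R\ge1$. Recovery has probability at most $2/n$ in each of these cases:*

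*(a) $\mathbf S$ has rank at most $R$ and $\sqrt m\le\sqrt{m^\star}-C\sqrt R\,\ln n$;*

*(b) $\mathbf S$ has effective rank at most $R$ and $m\le m^\star\big(1-C\,(R\ln^3n/m^\star)^{1/4}\big)$.*

**Proposition 3.** *Let $n\to\infty$ with fixed type probabilities, the bad type having positive probability both on and off $T$. Let $\mathbf A$ have any variance profile with $\max S_{ji}=o(\ln^{-4}n)$. Fix $c,\gamma>0$ and suppose $m\le(1-c)m^\star$. Then the probability that recovery occurs and the smallest singular value of $\mathbf A$ is at least $\gamma$ tends to zero.*

**Proposition 4.** *Let the columns of $\mathbf A$ be independent centered Gaussian vectors with arbitrary covariances, and let $r\ge1$. If recovery has probability at least $1/2$, then*
$$m\ge m_0+h+\frac v2-C\Big(r+\frac{m_0}{\sqrt r}+\sqrt{s_w}\Big). \tag{3}$$
*Moreover, $m_0=r\,(2L-3\ln L+O(1))$ when $L:=\ln(N/r)\ge2$.*

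**Remark 1.** Take $\mathbf w=\mathbf 0$ and linear sparsity. By Proposition 2(a), no Gaussian block profile with $o(n/\ln^2n)$ row blocks, or with $o(n/\ln^2n)$ column blocks, lets BP beat the Donoho–Tanner threshold. This proves the prediction of [5, Sec. 3] for such matrices, whatever the seed and coupling strengths. Proposition 3 covers well-conditioned banded or sparse profiles with no block structure.

**Remark 2.** Weighting the coordinates of $f$ is equivalent to scaling the columns of $\mathbf A$ [1]. Propositions 2 and 4 therefore also hold for any positive decoder weights chosen before $\mathbf A$ and $\mathbf x^\star$ are drawn.

**Remark 3.** Put $h_1=\overline h-r$. Taking $t^2=2\ln(2+v/h_1)$ gives $m_1\le h+v/2+Ch_1\ln(2+v/h_1)$, where the last term is zero if $h_1=0$. Hence, if $s_w=O(r)$, Proposition 4 reads $m\ge m^\star-O(r+\sqrt r\,L)$. When also $L\to\infty$ and $r\ge L^2$, neither $2rL$ nor $-3r\ln L$ can be improved by any variance profile.

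### 3.3. A Comparison Inequality for Variance Profiles

In this subsection $n$ is large, $m\le n$, and $1/n\le\kappa\le1/10$. We assume one of the following:

- $\mathbf S$ has rank at most $k$, where $k\ge1$;
- $\mathbf S$ has effective rank at most $R\ge1$, and $k=\lceil27R\kappa^{-2}\ln(4n)\rceil$.

The first lemma is sensitivity sampling [15], with the sensitivities bounded through a well-conditioned basis as in [16].

**Lemma 1.** *Let $\mathbf V$ be a submatrix of $\mathbf S$ or $\mathbf S^\top$ with rows and columns scaled by positive numbers. For every $\mathbf p\ge0$, some $\boldsymbol\sigma'$ in the span of at most $k$ rows of $\mathbf V$ satisfies $\mathbf V^\top\mathbf p\le\boldsymbol\sigma'\le(1+\kappa)\mathbf V^\top\mathbf p$.*

*Proof.* Put $\boldsymbol\sigma=\mathbf V^\top\mathbf p$. In the rank case, or if $\boldsymbol\sigma=\mathbf 0$, take $\boldsymbol\sigma'=\boldsymbol\sigma$. Otherwise let $\mathbf V^0\le\mathbf V\le K\mathbf V^0$ with $K\operatorname{rank}\mathbf V^0\le R$.

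By Auerbach's lemma, the column space of $\operatorname{diag}(\mathbf p)\mathbf V^0$ has a basis $(\mathbf e_l)$ of unit $\ell_1$-norm in which the coefficients of every vector are bounded by its $\ell_1$-norm. Let $\pi_j$ be the average over $l$ of $|e_l(j)|$. Then $\boldsymbol\pi$ is a probability vector and $p_jV_{ji}\le R\pi_j\sigma_i$.

Draw $k$ indices $j$ independently from $\boldsymbol\pi$ and average the rows $(p_jV_{ji}/\pi_j)_i$. In coordinate $i$, each term lies in $[0,R\sigma_i]$ and has mean $\sigma_i$. By Chernoff's bound, all coordinates of the average are within a factor $1\pm\kappa/3$ of $\boldsymbol\sigma$ with probability at least $1-2ne^{-\kappa^2k/(27R)}>0$. Divide such an average by $1-\kappa/3$. ∎

Consider the grid of numbers $\tau=n^{-2}(1+\kappa)^l\le n$, $l=0,1,\dots$. A *window* is one of the intervals $[0,2n^{-2}]$, $[n,\infty)$, or $[\tau,(1+\kappa)^2\tau]$. For intervals $\Omega,I$, write $\Omega I$ for the closed interval spanned by their pairwise products.

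**Lemma 2.** *There is a partition of $\mathbb R^m$ into at most $n^{Ck}$ cells, depending only on $\mathbf S$, $k$ and $\kappa$, with the following properties.*

*(i) The set $Z=\{i:\sum_jS_{ji}u_j^2=0\}$ is the same for all $\mathbf u$ in a cell. Each cell carries a window $\Omega_i$ for every $i\notin Z$.*

*(ii) Let $\mathcal R$ be the set of nonzero rows of $\mathbf S$ that vanish on $Z$. Fix any nonempty closed intervals $I_1,\dots,I_n$. With probability at least $1-1/n$, every cell containing some $\mathbf u$ with $\mathbf A^\top\mathbf u\in\prod_iI_i$ satisfies*
$$\Big(\sum_{i\notin Z}\Delta(\Omega_iI_i)\Big)^{1/2}\le(1+C\kappa)\sqrt{|\mathcal R|}+C\sqrt{k\ln n}. \tag{4}$$

*Proof.* **Construction of the cells.** Put $\eta=n^{-3}$. For each $\mathbf u$, let $\boldsymbol\sigma=\mathbf S^\top(\mathbf u\circ\mathbf u)$ and choose $\boldsymbol\sigma'$ by Lemma 1. The cell of $\mathbf u$ records the rows used for $\boldsymbol\sigma'$ and the signs, in $\{-,0,+\}$, of
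$$\sigma_i',\qquad\sigma_i'-\tau^{-2},\qquad S_{ji}\sigma'_{i'}-(l\eta)^2S_{ji'}\sigma'_i .$$
Here $\tau$ is a grid point or $n$, $l\in\{0,\dots,n^3\}$, and $i,i',j$ are arbitrary. These are at most $n^C$ affine functions on a space of dimension at most $k$. Since $M$ such functions have at most $(2M+1)^k$ sign patterns, there are at most $n^{Ck}$ cells.

A cell determines $Z$. Since $\sigma_i\le\sigma_i'\le(1+\kappa)\sigma_i$, it also determines a window $\Omega_i$ containing $\sigma_i^{-1/2}$ for each $i\notin Z$. If $j\notin\mathcal R$, then row $j$ is zero or $u_j=0$. We may therefore restrict all indices to $j\in\mathcal R$ and $i\notin Z$. If no $i$ remains, (4) is trivial.

**Normalization.** Define
$$c_j=\max_i\sqrt{S_{ji}/\sigma_i'},\qquad W_{ji}(\mathbf u)=c_j^{-1}\sqrt{S_{ji}/\sigma_i'}\in[0,1].$$
The third family of signs determines every $W_{ji}(\mathbf u)$ to within $\eta$. Fix one member of the cell and call its matrix $\mathbf W$, with columns $\mathbf W_i$. Then $\mathbf V=\mathbf W\circ\mathbf W$ is a scaled submatrix of $\mathbf S$.

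For any $\mathbf u$ in the cell, put $z_j=c_ju_j$. Then $|z_j|\le1$, because $S_{ji}u_j^2\le\sigma_i'$. The vector $\mathbf W_i(\mathbf u)\circ\mathbf z=(u_j\sqrt{S_{ji}/\sigma_i'})_j$ has squared norm $\sigma_i/\sigma_i'$, and it is within $\eta\sqrt n$ of $\mathbf W_i\circ\mathbf z$. Hence $\mathbf z$ belongs to
$$\mathcal U=\{\mathbf z\in[-1,1]^{\mathcal R}:\ 1-2\kappa\le\|\mathbf W_i\circ\mathbf z\|^2\le1+\kappa\ \text{ for all }i\}.$$
On $\mathcal U$, define
$$\mathbf U_i(\mathbf z)=\frac{\mathbf W_i\circ\mathbf z}{\|\mathbf W_i\circ\mathbf z\|},\qquad X_i(\mathbf z)=\langle\mathbf G_i,\mathbf U_i(\mathbf z)\rangle .$$

We have $\|\mathbf G\|_F\le2n$ except with probability $e^{-n^2/2}$. On this event, $\mathbf X(\mathbf z)$ is within $6\eta n^{3/2}\le1$ of the vector $((\mathbf A^\top\mathbf u)_i/\sqrt{\sigma_i})_i$. If $\mathbf A^\top\mathbf u\in\prod_iI_i$, that vector lies in the box $J=\prod_{i\notin Z}\Omega_iI_i$, and so
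$$D:=\min_{\mathbf z\in\mathcal U}\mathrm{dist}(\mathbf X(\mathbf z),J)\le1. \tag{5}$$

**Splitting the test vectors.** Let $s_J$ be the support function of $J$, so that
$$\mathrm{dist}(\mathbf x,J)=\max_{\|\mathbf d\|\le1}\big(\langle\mathbf d,\mathbf x\rangle-s_J(\mathbf d)\big).$$
For $\|\mathbf d\|\le1$, the entries of $\mathbf V(\mathbf d\circ\mathbf d)$ lie in $[0,1]$. Approximate this vector by Lemma 1, applied to $\mathbf V^\top$. Round the result to a sup-norm $\eta$-net of the radius-$2$ ball in the relevant span, and add $\eta$ to each entry. This produces a set $\mathcal Q$ of at most $n^{Ck}$ vectors such that every $\mathbf d$ has some $\mathbf q\in\mathcal Q$ with
$$\mathbf V(\mathbf d\circ\mathbf d)\le\mathbf q\le(1+\kappa)\mathbf V(\mathbf d\circ\mathbf d)+2\eta .$$
Keep only the vectors $\mathbf q$ that arise in this way. For these, and for $\mathbf z\in\mathcal U$,
$$\sum_jq_jz_j^2\le(1+\kappa)\sum_id_i^2\|\mathbf W_i\circ\mathbf z\|^2+2\eta n\le(1+\kappa)^2+\kappa .$$

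Fix $\mathbf q$, and put $\Lambda^2=((1+\kappa)^2+\kappa)/(1-2\kappa)$. The vector $(z_j\sqrt{q_j/(1-2\kappa)})_j$ has norm at most $\Lambda\le1+C\kappa$. Append one nonnegative coordinate to obtain a vector $\boldsymbol\psi(\mathbf z)$ of norm exactly $\Lambda$. Finally, let
$$\mathcal D_{\mathbf q}=\{\mathbf d:\ \|\mathbf d\|\le1,\ \mathbf V(\mathbf d\circ\mathbf d)\le\mathbf q,\ s_J(\mathbf d)<\infty\}.$$
This set contains $\mathbf 0$. Since $J$ is a box, the set is compact and $s_J$ is continuous on it.

**Gaussian comparison.** Let $g_0,\mathbf g,\mathbf g'$ be standard Gaussian, independent of each other and of $\mathbf G$. On $\mathcal U\times\mathcal D_{\mathbf q}$, compare the processes
$$\langle\mathbf d,\mathbf X(\mathbf z)\rangle+\Lambda g_0\qquad\text{and}\qquad\langle\mathbf d,\mathbf g\rangle+\langle\boldsymbol\psi(\mathbf z),\mathbf g'\rangle .$$
The covariance of the first minus that of the second equals half of
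$$\|\boldsymbol\psi(\mathbf z)-\boldsymbol\psi(\mathbf z')\|^2-\sum_id_id_i'\,\|\mathbf U_i(\mathbf z)-\mathbf U_i(\mathbf z')\|^2. \tag{6}$$
This vanishes when $\mathbf z=\mathbf z'$. Any nonzero vectors satisfy
$$\Big\|\frac{\mathbf a}{\|\mathbf a\|}-\frac{\mathbf b}{\|\mathbf b\|}\Big\|^2\le\frac{\|\mathbf a-\mathbf b\|^2}{\|\mathbf a\|\,\|\mathbf b\|}.$$
Therefore the sum in (6) is at most
$$\sum_i\frac{d_i^2+d_i'^2}{2}\,\frac{\|\mathbf W_i\circ(\mathbf z-\mathbf z')\|^2}{1-2\kappa}\le\sum_j\frac{q_j(z_j-z_j')^2}{1-2\kappa}\le\|\boldsymbol\psi(\mathbf z)-\boldsymbol\psi(\mathbf z')\|^2 .$$
So (6) is nonnegative, and Theorem 1 gives
$$\mathbb ED\ge\mathbb EY_{\mathbf q}-\Lambda\sqrt{|\mathcal R|+1},\qquad Y_{\mathbf q}:=\max_{\mathbf d\in\mathcal D_{\mathbf q}}\big(\langle\mathbf d,\mathbf g\rangle-s_J(\mathbf d)\big).$$

Each $Y_{\mathbf q}$ is 1-Lipschitz, and $\max_{\mathbf q}Y_{\mathbf q}=\mathrm{dist}(\mathbf g,J)$. By (F1),
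$$\max_{\mathbf q}\mathbb EY_{\mathbf q}\ge\Big(\sum_{i\notin Z}\Delta(\Omega_iI_i)\Big)^{1/2}-1-\sqrt{2\ln|\mathcal Q|}.$$
Also, $D$ is 1-Lipschitz in $\mathbf G$. With probability at least $1-1/(2n)$, therefore, $D\ge\mathbb ED-C\sqrt{k\ln n}$ in all cells at once. Together with (5), this proves (4). ∎

### 3.4. Proofs of Propositions 1–3

Put $t_{\max}=2\sqrt{\ln n}$ and $H=1+t_{\max}^2$. By the table in Section 2, every type satisfies
$$\Delta(tI)\ge\Delta(\min(t,t_{\max})I)-n^{-2},\qquad\Delta(\min(t,t_{\max})I)\le H. \tag{7}$$

**Proof of Proposition 1.** By (7), there are $t_0,t_1\in(0,t_{\max}]$ with $F_c(t_c)\le m_c+1$. Take $\varepsilon=(t_1/t_0)^2$. As in [1], absorb the column scales into the variables, so that the matrix becomes i.i.d. Then $t_1$ times the new subdifferential is $\prod_{i\in T}t_1I_i\times\prod_{i\notin T}t_0I_i$.

The quantity $\omega^2$ of Theorem 2 is now a sum of independent variables in $[0,H]$, with mean at most $m^\star+2$. By (F2), $\omega\le\sqrt{m^\star}+C\ln n$ with probability at least $1-1/n$. Theorem 2 finishes the proof. ∎

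**Proof of Proposition 2.** For large $C$, either hypothesis forces $m\le m^\star\le n$ and $n$ large. Condition on $\mathbf x^\star$ and apply Lemma 2 to a certificate from (F3).

If $i\in Z$, then $(\mathbf A^\top\mathbf u)_i=0$, so $i$ is good or null. The columns in $Z$ vanish on the rows $\mathcal R$, so by (F3) at most $m-|\mathcal R|$ of them are good. Assign $\Omega_i=[n,\infty)$ to each $i\in Z$. Then $\Delta(\Omega_iI_i)$ is $1$ for good $i$ and $0$ for null $i$. Adding these terms to the square of (4) gives
$$\Big(\sum_{i=1}^n\Delta(\Omega_iI_i)\Big)^{1/2}\le(1+C\kappa)\sqrt m+C\sqrt{k\ln n}. \tag{8}$$

We next bound the left side from below, using the randomness of $\mathbf x^\star$. Let $\mu_i=m_1/s_w$ on $T$ and $\mu_i=m_0/N$ off $T$. Then $\mu_i\le1$ and $\sum_i\mu_i=m^\star$. We claim that every window $\Omega$ satisfies
$$\mathbb E\min\{\Delta(\Omega I_i),H\}\ge(1+\kappa)^{-4}\mu_i-4n^{-2}. \tag{9}$$
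There are three cases.

- If $\Omega=[\tau,\tau']$ with $\tau'=(1+\kappa)^2\tau$, then $\Omega I=\tau'I$ unless $I$ is bad. For bad $I$, we have $\Delta(\Omega I)^{1/2}\ge\sqrt{1+\tau'^2}-(\tau'-\tau)\ge(\tau/\tau')\sqrt{1+\tau'^2}$. So all types satisfy $\Delta(\Omega I)\ge(1+\kappa)^{-4}\Delta(\tau'I)$.
- If $\Omega=[0,2n^{-2}]$, then $\Delta(\Omega I)\ge1-4n^{-2}$.
- If $\Omega=[n,\infty)$, then $\Delta(\Omega I)\ge\Delta(t_{\max}I)-n^{-2}$.

In each case, (7) and the definition (2) give (9).

The cells do not depend on $\mathbf x^\star$. By (9), (F2) and a union bound, with probability at least $1-1/n$ every cell has
$$\Big(\sum_{i=1}^n\Delta(\Omega_iI_i)\Big)^{1/2}\ge(1-2\kappa)\sqrt{m^\star}-C\sqrt k\,\ln n .$$
Comparing with (8), outside an event of probability $2/n$, recovery implies
$$\sqrt{m^\star}-\sqrt m\le C\kappa\sqrt{m^\star}+C\sqrt k\,\ln n. \tag{10}$$

For (a), take $k=\lfloor R\rfloor$ and $\kappa=1/n$. For (b), take $\kappa=(R\ln^3n/m^\star)^{1/4}$, which lies in $[1/n,1/10]$ under the hypothesis. Both terms on the right of (10) are then at most $C\kappa\sqrt{m^\star}$. In either case, (10) contradicts the hypothesis when its constant is large enough. ∎

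**Proof of Proposition 3.** We add a faint uniform background, which makes the effective rank small. Choose $\zeta>0$ with $\max S_{ji}\le\zeta=o(\ln^{-4}n)$. Put $\nu=\sqrt\zeta\,\ln n$ and
$$\mathbf A'=\mathbf A+\sqrt{\nu/n}\,\mathbf G',$$
where $\mathbf G'$ is an independent standard Gaussian matrix. The profile of $\mathbf A'$ has effective rank at most $R=1+n\zeta/\nu=o(n/\ln^3n)$. Take $\kappa=(R\ln^3n/n)^{1/4}$. Then $\kappa\to0$ and $k\ln^2n=o(n)$.

On the event in the proposition, choose a certificate $\mathbf u$ for $\mathbf A$, independently of $\mathbf G'$. It has $\|\mathbf u\|\le\sqrt n/\gamma$. Outside an event of probability $o(1)$, a bad coordinate exists, so $\mathbf u\ne\mathbf 0$, and
$$\|(\mathbf A'-\mathbf A)^\top\mathbf u\|_\infty\le\delta:=2\sqrt{\nu\ln n}/\gamma\to0 .$$
Apply Lemma 2 to $\mathbf A'$ and the intervals $I_i'=I_i+[-\delta,\delta]$. Here $Z$ is empty, so the cell of $\mathbf u$ has $\sum_i\Delta(\Omega_iI_i')\le m+o(n)$.

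If a window lies in $[0,2\delta^{-1/2}]$, replacing $I_i$ by $I_i'$ lowers $\Delta(\Omega I_i)^{1/2}$ by at most $2\sqrt\delta$. By (9) and Minkowski's inequality,
$$\mathbb E\min\{\Delta(\Omega I_i'),H\}\ge\mu_i-o(1).$$
Every other window has left endpoint at least $\min(\delta^{-1/2},n)\to\infty$. For these, the bad type alone eventually makes the expectation exceed $1\ge\mu_i$.

By (F2) and a union bound, all cells have $\sum_i\Delta(\Omega_iI_i')\ge m^\star-o(n)$ with probability $1-o(1)$. Since $m^\star\ge\overline h$ is of order $n$, this contradicts $m\le(1-c)m^\star$. ∎

### 3.5. Proof of Proposition 4

**Reduction to Basis Pursuit.** Recovery implies that $\ker\mathbf A$ meets the cone $\mathcal C_0\times\prod_{i\in T}\mathcal C_i$ only at $\mathbf 0$. Here $\mathcal C_0$ is the descent cone of the $\ell_1$-norm at $\mathbf x^\star_{T^c}$. The factor $\mathcal C_i$ is $\mathbb R$ for good $i$ and $\{0\}$ for bad $i$. For a kink, it is the half-line along which $f$ is locally constant.

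Replacing a half-line by $\mathbb R$ or $\{0\}$, according to a fair coin, does not increase the probability of a nontrivial intersection. To see this, let $E_+,E_-,E_{\mathbb R},E_0$ be the intersection events for the four choices of this factor. Then $E_+\cup E_-=E_{\mathbb R}$ and $E_+\cap E_-\supseteq E_0$, while $\mathbb P(E_+)=\mathbb P(E_-)$ by symmetry of the column.

Make this replacement for all kinks, and let $F=\{i\in T:\mathcal C_i=\mathbb R\}$. Then $|F|$ has mean $h+v/2$ and variance at most $s_w/4$. By Chebyshev's inequality, some realization of $(F,\mathbf A_F)$ has
$$|F|\ge h+v/2-\sqrt{s_w}$$
and conditional probability at least $1/4$ of a trivial intersection. For this realization $\mathbf A_F$ is injective.

Project the columns outside $T$ onto the orthogonal complement of the range of $\mathbf A_F$. This gives an $M\times N$ matrix $\mathbf B$, with $M=m-|F|$ and independent centered Gaussian columns $\mathbf b_i$. With this matrix, BP recovers $\mathbf x^\star_{T^c}$ with probability at least $1/4$. It remains to prove
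$$M\ge m_0-C(r+m_0/\sqrt r). \tag{11}$$
By flipping columns and signal entries together, we may assume that the signs $\theta_i=\operatorname{sign}x_i^\star\in\{0,\pm1\}$ are i.i.d., symmetric and independent of $\mathbf B$.

**The benchmark.** If $r=N$, then $m_0=r$ and (11) is trivial. Otherwise the minimizer $t_0$ of $F_0$ solves
$$rt_0=2(N-r)\,\mathbb E(g-t_0)_+ . \tag{12}$$
Integration by parts gives $\alpha(t)=Q(t)-t\,\mathbb E(g-t)_+$ and $t\alpha(t)\le2\mathbb E(g-t)_+$. Hence
$$m_0=r+2(N-r)Q(t_0),\qquad r(1+t_0^2)\le m_0\le r(3+t_0^2). \tag{13}$$
For large $t$, $\mathbb E(g-t)_+$ is of order $e^{-t^2/2}/t^2$. Thus (12) gives $t_0^2=2L-3\ln L+O(1)$, and the stated expansion of $m_0$ follows.

If $t_0^2\le10$, then (11) is again trivial. So assume $t_0^2>10$, in which case (13) gives $m_0\le4NQ(t_0)$. Adding at most $\lceil r\rceil$ zero rows, we may assume $M\ge r$. We may also assume $M+1\le m_0$, since otherwise (11) holds.

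**A short certificate exists.** Let $\mathcal E$ be the event that $\{\mathbf u:\langle\mathbf b_i,\mathbf u\rangle\in I_i\text{ for all }i\}$ is nonempty, and put $p=\mathbb P(\mathcal E)\ge1/4$. On $\mathcal E$, let $\mathbf u$ be the point of least norm in this set. Define $\mathcal E_i$ and $\mathbf u^i$ in the same way with constraint $i$ omitted. Call $i$ *critical* if $\mathcal E_i$ holds and $\mathbf u^i$ violates constraint $i$.

At most $M+1$ indices are critical, by the support-constraint argument of [17]. Indeed, off $\mathcal E$, Helly's theorem gives at most $M+1$ inconsistent constraints, and these include every $i$ for which $\mathcal E_i$ holds. On $\mathcal E$, the optimality conditions and Carathéodory's theorem show that at most $M$ constraints already determine $\mathbf u$. For all other $i$, we have $\mathbf u^i=\mathbf u$.

On $\mathcal E$, each null $i$ satisfies
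$$\langle\mathbf b_i,\mathbf u\rangle^2\le\min\{\langle\mathbf b_i,\mathbf u^i\rangle^2,1\},$$
because $\mathbf u=\mathbf u^i$ unless $i$ is critical. Given the other columns and all the signs, $\langle\mathbf b_i,\mathbf u^i\rangle$ is a centered Gaussian. If its variance is $t^{-2}$, then $i$ is critical with probability $2Q(t)$, and the right side above has mean
$$\Psi(2Q(t)):=\mathbb E\min\{g^2/t^2,1\}\le t^{-2}.$$
Set $\Psi(0)=0$. Differentiation gives
$$\Psi'(2Q(t))=\int_{-1}^1x^2e^{t^2(1-x^2)/2}\,dx .$$
This is positive and increasing in $t$, so $\Psi$ is increasing and concave.

We have $\sum_i\mathbb P(\mathcal E_i)\le N':=pN+M+1$, and the probabilities of being critical sum to at most $M+1$. Jensen's inequality, with any missing mass placed at $0$, gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mathbf B^\top\mathbf u\|^2\big]\le r+N'\,\Psi\Big(\frac{M+1}{N'}\Big).$$
Now fix $t^2=t_0^2-5$. Since $Q(x)e^{x^2/2}$ is decreasing, $(M+1)/N'\le16Q(t_0)\le2Q(t)$. Using $rt^2\le m_0$, we obtain
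$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mathbf B^\top\mathbf u\|^2\big]\le(pN+2m_0)/t^2. \tag{14}$$

**Every certificate is long.** Let $\mathbf P$ be the orthogonal projector onto the row space of $\mathbf B$, and put $\mu=M/N$. Set $z_i=\theta_i/\mu$ if $P_{ii}\le2\mu$, and $z_i=0$ otherwise. On $\mathcal E$, expanding $\|\mathbf B^\top\mathbf u-\mathbf P\mathbf z\|^2\ge0$ gives
$$\|\mathbf B^\top\mathbf u\|^2\ge Y:=\frac1\mu\sum_i\theta_i^2\Big(2-\frac{P_{ii}}\mu\Big)_+-\sum_{i\ne j}P_{ij}z_iz_j .$$
Condition on $\mathbf B$. Since $\operatorname{tr}\mathbf P=\sum_{i,j}P_{ij}^2\le M$, the mean of $Y$ is at least $r/\mu$. The two sums are uncorrelated, so its variance is at most $(4r+2r^2/M)/\mu^2\le6r/\mu^2$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\mathbf B^\top\mathbf u\|^2\big]\ge\frac{pr-\sqrt{6r}}{\mu}\ge\frac{pNr}{M}\Big(1-\frac{10}{\sqrt r}\Big). \tag{15}$$

Combining (14) and (15), and then using (13), gives
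$$M\ge rt^2\Big(1-\frac{10}{\sqrt r}-\frac{8m_0}N\Big)\ge m_0-8r-\frac{10m_0}{\sqrt r}-\frac{8m_0^2}{N}.$$
Finally, $m_0^2/N\le4r(3+t_0^2)Q(t_0)\le Cr$. This proves (11), and hence (3). ∎

## 4. NUMERICAL EXAMPLE

We evaluate (2) for $s_w=0.1n$, $r=v=0.01n$ and $h=\overline h-r=0.045n$. An i.i.d. Gaussian matrix has threshold $\min_t(F_0(t)+F_1(t))\approx0.265n$. The separate minimizers are $t_1\approx0.080$ and $t_0\approx1.91$. They give $\varepsilon\approx0.002$ and $m^\star\approx0.160n$.

Tuning the single parameter of [1] thus saves about 40% of the measurements as $n\to\infty$. For every variance profile covered by Propositions 2 and 3 with vanishing relative error, the further saving is $o(n)$.

## 5. CONCLUSIONS

In the independent signal model, two tuned variances give the best $\ell_1$-$\ell_1$ threshold among Gaussian profiles of small rank or small effective rank. These include block spatial coupling. Under linear sparsity, with bad components on and off $T$, well-conditioned profiles with small entries do no better. For arbitrary independent centered Gaussian columns, we proved optimality only up to the errors in (3) and Remark 3. Whether profiles with a bounded number of nonzero entries per row can save a constant fraction under linear sparsity remains open. Our bounds make no claim about correlated columns or non-Gaussian entries.
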